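\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\So}{\Sigma^{\circ}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
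\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Scaling Limits of Constant-Stepsize SGD\\ at Anisotropic and Infinitely Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant law of stochastic gradient descent (SGD) with constant stepsize $\alpha$ concentrates at the minimizer as $\alpha\downarrow0$. Zhang, Mao, and Mukherjee found its scaling limit for convex objectives that have one finite flatness exponent in all directions or are coordinate separable. They left the nonseparable anisotropic case open. We settle this case as part of a theorem that requires neither a flatness exponent nor a tail condition.

More specifically, consider any smooth convex objective $H$ with a unique minimizer. Assume that the stochastic gradients are co-coercive and square integrable, and that the Poisson equation of the Markovian noise has a regular solution near the minimizer. We rescale the stationary iterate according to the John ellipsoid of $\{H\le\min H+\alpha\}$. If the asymptotic noise covariance is nonsingular, every sequence $\alpha\downarrow0$ has a subsequence along which the rescaled law converges. The limit has a density and is the unique solution of a variational inequality. Subsequences are necessary in general, but not for objectives definable in an o-minimal structure. For every real-analytic objective the full limit exists even when the covariance is singular, and it is determined by a triangular system of averaged Fokker--Planck equations. When the noise is isotropic within each scale, the limit is an explicit nested Gibbs law with one temperature per scale.
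\end{abstract}

\tableofcontents

\section{Introduction}

SGD run with a fixed stepsize $\alpha$ keeps fluctuating around the minimizer, and its long-run error is described by an invariant law. For strongly convex objectives this law has width $\sqrt\alpha$ and is asymptotically Gaussian \cite{Pflug,CMM}.

Zhang, Mao, and Mukherjee \cite{ZMM} extended this picture to flat minima. Suppose that $\nabla^2H(x)\succeq c\norm x^{m-2}I_d$ near the minimizer $0$, that $H$ has an $m$-homogeneous leading part $H_0$ and a quadratic or subquadratic tail, and that the noise is driven by a contractive Markov chain. Their Theorem~2.13 shows that the stationary iterate, divided by $\alpha^{1/m}$, converges to the invariant law of
\begin{equation}\label{eq:sde}
 dY_t=-\nabla H_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t ,
\end{equation}
where $\Sigma$ is the asymptotic covariance of the noise. They allow unequal exponents only when the objective and the noise are coordinate separable. The nonseparable case is the first open problem in \cite[Section~5]{ZMM}.

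A convex minimum need not have this form. The polynomial $x_1^4+x_1^2x_2^4+x_2^8$ has two scales that interact at leading order. The function $\exp\{-1/(x_1^2+x_2^4)\}$ vanishes to infinite order, and $x_+^2+x_-^4$ has different orders on the two sides of its minimizer. This paper gives one scaling limit theorem that covers all such minima.

\paragraph{Challenges and main contributions.}
Three obstacles appear beyond the setting of \cite{ZMM}. First, directions of different widths relax on different time scales, so there is no single limiting generator. Second, the fast dynamics are in general nonreversible, so the averaged drifts have no explicit form. Third, the rescaled objective may converge to a function that takes the value $+\infty$ and is not strictly convex. The drift then has no locally bounded limit, and strict monotonicity is not available to prove uniqueness.

Our first contribution is to identify all subsequential limits. Every convex objective with a unique minimizer can be normalized along subsequences by an ellipsoid whose axes split into blocks of separated widths (Proposition~\ref{prop:norm}). We show that each limit law satisfies a variational inequality that involves no derivative of the limiting potential. We call its solutions \emph{hierarchical equilibria}. Only the diagonal blocks of $\Sigma$ enter the inequality.

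Second, we prove that the equilibrium is unique if these blocks are nonsingular, or if the limiting potential is finite and strictly convex. This gives the scaling limit (Theorem~\ref{thm:main}). The proof tests the inequality with limits of weighted optimal transport maps. In the nonsingular case it shows that any two equilibria have asymptotically equal entropies after mollification. Since a mixture of equilibria is an equilibrium, strict convexity of the entropy forces uniqueness.

Finally, we describe the limit by averaged Fokker--Planck equations and, for blockwise isotropic noise, by a closed formula (Proposition~\ref{prop:form}). Corollary~\ref{cor:finite} treats arbitrary exponents $m_1<\dots<m_K$ without separability. It covers all real-analytic objectives, contains the scaling limits of \cite{ZMM}, and gives the leading term of the stationary excess risk. Table~\ref{tab} compares the results.

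\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Feature & Scaling limit in \cite{ZMM} & This paper\\
\midrule
Unequal exponents & separable objective and noise & no separability\\
Infinite-order or one-sided flatness & excluded & included\\
Tail of the objective & growth exponent in $[1,2]$ & no condition beyond smoothness\\
Driving chain & contractive & local Poisson equation\\
\bottomrule
\end{tabular}
\caption{Scope of the scaling limits. Infinite-order flatness requires $p=1$ in (N3) below, which holds for i.i.d., finite-state, and uniformly ergodic noise.}
\label{tab}
\end{table}

\paragraph{Related literature.}
The closest work is \cite{ZMM}, from which we take the model, the co-coercivity assumption, and the use of a H\"older solution of the Poisson equation. Before it, the quartic scaling was observed numerically by Chen, Mou, and Maguluri \cite{CMM}, and Wang et al.\ \cite{Wang} obtained a one-dimensional Gibbs approximation conditional on conjectures. More recently, Zhang and Xie \cite{ZX} and Seo \cite{Seo} proved steady-state approximations with optimal rates under Markovian noise. Their results concern contractive or strongly convex problems on the single scale $\sqrt\alpha$.

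Bras \cite{Bras} studied anisotropic scaling limits of Gibbs measures at degenerate minima. The limits found here are in general not Gibbs measures of the limiting potential. The nested laws in Proposition~\ref{prop:form}(b) are known in physics as multibath measures; see Cugliandolo and Kurchan \cite{CK} and Contucci et al.\ \cite{CCKM}. Alberici, Macris, and Mingione \cite{AMM} derived them rigorously for Langevin dynamics with two prescribed time scales and two temperatures. In our setting the time scales are produced by the objective, and the noise within a block need not have a temperature. The normal form that we use for analytic convex functions is due to Schulz \cite{Schulz}.

The uniqueness proof draws on three ideas from optimal transport. Variational inequalities were used by Ambrosio, Savar\'e, and Zambotti \cite{ASZ} to pass to limits of convex potentials in the reversible case. The quantity $\tr(M+M^{-1}-2I)$, with $M$ the Jacobian of an optimal map, appears in the dissipation estimate of Bolley, Gentil, and Guillin \cite{BGG}. Carlier, Galichon, and Santambrogio \cite{CGS} showed that optimal maps for degenerating weights become triangular.

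\paragraph{Organization.}
Section~\ref{sec:results} contains the statements and Section~\ref{sec:examples} computes some limits. Section~\ref{sec:proofs} proves the main theorem from five lemmas. The appendices prove these lemmas and the remaining results.

\section{Main results}\label{sec:results}

Let $(\xi_n)$ be a Markov chain on a Polish space $\Xi$, with kernel $Q$ and an ergodic invariant law $\pi_\Xi$. Let $h=\nabla H$, let $g:\R^d\times\Xi\to\R^d$ be Borel, and write $g_x=g(x,\cdot)$. We study
\[
 X_{n+1}=X_n-\alpha\,\mathsf G(X_n,\xi_{n+1}),\qquad \mathsf G(x,\xi):=h(x)+g(x,\xi).
\]
An \emph{invariant law} is an invariant probability law of $(X_n,\xi_n)$ whose second marginal is $\pi_\Xi$. We write $B_r$ for the closed ball of radius $r$ about the origin.

\subsection{Invariant laws and their normalization}

\begin{assumption}[Objective function]\label{ass:H}
The function $H\in C^1(\R^d)$ is convex, $H(0)=0$, and $H(x)>0$ for $x\ne0$.
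\end{assumption}

\begin{assumption}[Stochastic update]\label{ass:N}
The following conditions hold.
\begin{enumerate}[label=\textbf{(N\arabic*)},leftmargin=3.6em]
\item \textbf{Co-coercivity.} There is $L>0$ such that, for all $x,x',\xi$,
\[
 \norm{\mathsf G(x,\xi)-\mathsf G(x',\xi)}^2\le L\ip{x-x'}{\mathsf G(x,\xi)-\mathsf G(x',\xi)} .
\]
\item \textbf{Centering and second moment.} $g_0\in L^2(\pi_\Xi)$, and $\int g_x\,d\pi_\Xi=0$ for all $x$.
\item \textbf{Local Poisson equation.} There are $r>0$, $p\in(0,1]$, $R\in L^2(\pi_\Xi)$, and a Borel map $(x,\xi)\mapsto\chi_x(\xi)\in\R^d$ with $\chi_0\in L^2(\pi_\Xi)$ such that, for $\pi_\Xi$-a.e.\ $\xi$ and all $x,x'\in B_r$,
\[
 \chi_x(\xi)-Q\chi_x(\xi)=Qg_x(\xi),\qquad
 \norm{\chi_x(\xi)-\chi_{x'}(\xi)}\le\bigl(R(\xi)\norm{x-x'}\bigr)^p .
\]
Moreover, $\norm x=o(H(x)^{1-p})$ as $x\to0$. This last condition is automatic if $p=1$.
\end{enumerate}
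\end{assumption}

Both assumptions are in force throughout the paper. They imply that $\mathsf G(\cdot,\xi)$ and $h$ are $L$-Lipschitz. For the stationary driving chain, the variables
$D_{n+1}:=g_0(\xi_{n+1})+\chi_0(\xi_{n+1})-\chi_0(\xi_n)$
are martingale differences. Hence the asymptotic covariance exists:
\[
 \Sigma:=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Bigl(\sum_{j=1}^ng_0(\xi_j)\Bigr)=\E[D_1D_1^\top].
\]

\begin{remark}\label{rem:noise}
Given (N1) and (N2), condition (N3) holds in the following cases.
\begin{itemize}
\item For i.i.d.\ noise, take $\chi=0$ and $p=1$.
\item For a finite irreducible chain, periodic or not, $I-Q$ is invertible on centered functions, so $p=1$ works.
\item Suppose that $\sum_k\norm{Q^kg_0}_{L^2(\pi_\Xi)}<\infty$ and that $\xi\mapsto\sum_k\norm{Q^k(\xi,\cdot)-\pi_\Xi}_{\rm TV}$ is in $L^2(\pi_\Xi)$. Then $\chi_x=\sum_{k\ge1}Q^kg_x$ works with $p=1$, because $g_x-g_{x'}$ is centered and bounded by $2L\norm{x-x'}$. This includes uniformly ergodic chains.
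\item For the contractive noise of \cite{ZMM}, their Lemma~4.6 and its proof give a solution with H\"older constant $C_pR_\chi^{1-p}$ for each $p<1$, where $1\le R_\chi\in L^2(\pi_\Xi)$. If $H(x)\ge c\norm x^m$ near $0$ for some $m\ge2$, then (N3) holds with any $p\in(1-1/m,1)$.
\end{itemize}
\end{remark}

\begin{proposition}\label{prop:exist}
An invariant law exists for every $0<\alpha\le\alpha_0:=\min\{1,(2L)^{-2}\}$.
\end{proposition}

We do not need it to be unique. From now on, $\pi_\alpha$ is an arbitrary choice of invariant law and $(X_\alpha,\xi_\alpha)\sim\pi_\alpha$.

\begin{definition}\label{def:norm}
Let $\alpha\downarrow0$, possibly along a sequence. A \emph{normalization} is a family of matrices
\[
 A_\alpha=O_\alpha S_\alpha,\qquad S_\alpha=\diag\bigl(s_1(\alpha)I_{d_1},\dots,s_K(\alpha)I_{d_K}\bigr),
\]
with the following properties. The matrices $O_\alpha$ are orthogonal and converge to some $O$. The scales are positive and $s_k/s_{k+1}\to0$ for $k<K$. The functions
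\[
 H_\alpha(y):=\alpha^{-1}H(A_\alpha y)
\]
epi-converge to a function $H_0:\R^d\to[0,\infty]$ that tends to $\infty$ at infinity, and the set $\Omega:=\operatorname{int}\{H_0<\infty\}$ is nonempty.
\end{definition}

Epi-convergence means that $\liminf H_\alpha(y_\alpha)\ge H_0(y)$ whenever $y_\alpha\to y$, and that $H_\alpha(y_\alpha)\to H_0(y)$ for some such choice of $y_\alpha$. The limit is convex and lower semicontinuous, and $H_0(0)=0$. For a convex lower semicontinuous $H_0$ with $\Omega\ne\varnothing$, epi-convergence of convex functions is equivalent to pointwise convergence on a dense set. It is also equivalent to uniform convergence on compact sets disjoint from $\partial\Omega$ \cite[Theorem~7.17]{RW}.

The next result shows that the existence of a normalization is not an extra assumption.

\begin{proposition}\label{prop:norm}
Every sequence $\alpha\downarrow0$ has a subsequence along which a normalization exists. If the restriction of $H$ to some ball about $0$ is definable in an o-minimal expansion of the real field, then a normalization exists for the full limit $\alpha\downarrow0$.
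\end{proposition}

The definable class contains all functions built by finitely many compositions from semialgebraic functions, $\exp$, $\log$, and restricted analytic functions \cite{vdDM}.

\subsection{Small-stepsize scaling limit}

Fix a normalization. Write $y=(y_1,\dots,y_K)$ with $y_k\in\R^{d_k}$, put $y_{\ge k}=(y_k,\dots,y_K)$ and $y_{>k}=y_{\ge k+1}$, and let $\nabla_k$ denote differentiation in $y_k$. Let $\Sigma_k$ be the $k$th diagonal block of $O^\top\Sigma O$, and set
\[
 \So:=\diag(\Sigma_1,\dots,\Sigma_K).
\]
Then $\tr\So=\tr\Sigma$, and $\Sigma\succ0$ implies $\So\succ0$.

\begin{definition}\label{def:eq}
A bounded $C^\infty$ map $V:\R^d\to\R^d$ is \emph{triangular} if each block $V_k$ depends only on $y_{\ge k}$ and each matrix $\nabla_kV_k$ is symmetric and bounded. It is \emph{admissible} if, in addition, its range lies in a compact subset of $\Omega$. A probability law $\nu$ with $\int H_0\,d\nu<\infty$ is a \emph{hierarchical equilibrium} if
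\begin{equation}\label{eq:VI}
 \frac1t\int\Bigl[H_0(y)-H_0\bigl((1-t)y+tV(y)\bigr)\Bigr]\nu(dy)
 \le\frac12\int\tr\bigl[\So(I_d-\nabla V)\bigr]\,d\nu
\end{equation}
for every admissible $V$ and every $t\in(0,1]$.
\end{definition}

The definition depends only on $H_0$ and $\Sigma_1,\dots,\Sigma_K$. The following is our main result.

\begin{theorem}[Scaling limit at a general convex minimum]\label{thm:main}
Under Assumptions~\ref{ass:H} and~\ref{ass:N}, let $(A_\alpha)$ be any normalization and set $Y_\alpha:=A_\alpha^{-1}X_\alpha$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The family $(Y_\alpha)$ is tight as $\alpha\downarrow0$, and every weak limit point is a hierarchical equilibrium.
\item Suppose that $\So\succ0$, or that $H_0$ is finite and strictly convex. Then there is exactly one hierarchical equilibrium $\nu_\infty$, and $Y_\alpha\Rightarrow\nu_\infty$.
\item If $\So\succ0$, then $\nu_\infty$ has a Lebesgue density.
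\end{enumerate}
\end{theorem}

Part (iii) shows that the normalization has the correct order in every direction. Some condition is needed for uniqueness in (ii): if $\So=0$ and $H_0$ vanishes on its domain, then every law on that domain satisfies \eqref{eq:VI}.

\begin{proposition}[Form of the limit]\label{prop:form}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $H_0$ be finite and $C^1$. Every hierarchical equilibrium $\nu$ satisfies $\nabla H_0\in L^1(\nu)$ and
\begin{equation}\label{eq:hier}
 \int\Bigl[-\ip{\nabla_kH_0(y)}{\nabla_k\varphi(y_{\ge k})}+\tfrac12\tr\bigl(\Sigma_k\nabla_k^2\varphi(y_{\ge k})\bigr)\Bigr]\nu(dy)=0
\end{equation}
for all $k$ and all $\varphi\in C_c^\infty(\R^{d_k+\dots+d_K})$. Conversely, let $\nu$ be a law satisfying \eqref{eq:hier}, with $(1+\norm{y_k})\norm{\nabla_kH_0}\in L^1(\nu)$ for all $k$. Then $\nu$ is a hierarchical equilibrium, and
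\begin{equation}\label{eq:equi}
 \int\ip{y_k}{\nabla_kH_0}\,d\nu=\tfrac12\tr\Sigma_k .
\end{equation}
\item Let $H_0$ be arbitrary and $\Sigma_k=2T_kI_{d_k}$ with $T_k>0$. Put $F_0=H_0$ on $\Omega$, $F_0=\infty$ elsewhere, and
\[
 F_k(y_{>k}):=-T_k\log\int e^{-F_{k-1}(y_k,y_{>k})/T_k}\,dy_k .
\]
Then $\nu_\infty$ has density $\prod_{k=1}^Kq_k$ on $\Omega$, where
\[
 q_k(y):=\exp\bigl\{-\bigl(F_{k-1}(y_{\ge k})-F_k(y_{>k})\bigr)/T_k\bigr\}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Equation \eqref{eq:hier} is an averaging principle. Given the wider blocks $y_{>k}$, the law of $y_k$ solves the stationary Fokker--Planck equation with covariance $\Sigma_k$ and drift $-\E_\nu[\nabla_kH_0\mid y_{\ge k}]$. Thus the wider blocks are frozen and the narrower ones are averaged out. If all blocks are one-dimensional, part (b) applies to every $\Sigma\succ0$.
\end{remark}

\subsection{Nonseparable objectives with unequal exponents}

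\begin{corollary}[Scaling limit for unequal exponents]\label{cor:finite}
Suppose that, in some orthonormal coordinates and for some $2\le m_1<\dots<m_K$,
\begin{equation}\label{eq:quasi}
 \alpha^{-1}H(\alpha^{1/m_1}y_1,\dots,\alpha^{1/m_K}y_K)\longrightarrow H_0(y),\qquad y\in\R^d,
\end{equation}
where $H_0\in C^1(\R^d)$ is strictly convex. This always holds if $H$ is real analytic near $0$. Then, for any $\Sigma\succeq0$,
\[
 \bigl(\alpha^{-1/m_1}X_{\alpha,1},\dots,\alpha^{-1/m_K}X_{\alpha,K}\bigr)\Rightarrow\nu_\infty ,
\]
where $\nu_\infty$ is the only law that satisfies \eqref{eq:hier} and has $\int H_0\,d\nu_\infty<\infty$. Moreover,
\begin{equation}\label{eq:risk}
 \alpha^{-1}\E\bigl[H(X_\alpha)\1_{\{\norm{X_\alpha}\le r\}}\bigr]\longrightarrow\sum_{k=1}^K\frac{\tr\Sigma_k}{2m_k}.
\end{equation}
The indicator can be omitted if there is $\theta<1$ such that $\ip{x}{Qg_x-Qg_0}\ge-\theta\ip x{h(x)}$ for all $x$.
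\end{corollary}

The last condition holds for i.i.d.\ noise, and it follows from condition (N7) of \cite{ZMM}.

\begin{remark}
The hypotheses of \cite[Theorem~2.13]{ZMM} imply ours by Remark~\ref{rem:noise}. They give \eqref{eq:quasi} with $K=1$, and $H_0$ is strictly convex by \cite[Lemma~B.11]{ZMM}. Then \eqref{eq:hier} is the stationary equation of \eqref{eq:sde}, so that theorem is a special case of Corollary~\ref{cor:finite}.

If $H_0$ is a sum of functions of the individual blocks, the product of the block marginals of $\nu_\infty$ also solves \eqref{eq:hier}, and hence equals $\nu_\infty$. In the separable model, coordinates with different exponents are therefore asymptotically independent even under a common driving chain. In \cite[Remark~2.18]{ZMM}, this joint limit was obtained for independent driving chains.
\end{remark}

\section{Applications and examples}\label{sec:examples}

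In this section the noise is i.i.d., $\Sigma\succ0$, and $H$ agrees with the displayed function near the origin. For two one-dimensional blocks, Proposition~\ref{prop:form}(b) gives a density proportional to
\begin{equation}\label{eq:two}
 e^{-2H_0(y)/\Sigma_{11}}\Bigl(\int e^{-2H_0(u,y_2)/\Sigma_{11}}\,du\Bigr)^{\Sigma_{11}/\Sigma_{22}-1},\qquad y\in\Omega .
\end{equation}

\paragraph{Two interacting exponents.}
Let $H(x)=x_1^4+x_1^2x_2^4+x_2^8$. Its Hessian has nonnegative diagonal entries and determinant $144x_1^4x_2^2+632x_1^2x_2^6+112x_2^{10}$, so $H$ is convex. The vector $(\alpha^{-1/4}X_{\alpha,1},\alpha^{-1/8}X_{\alpha,2})$ converges to \eqref{eq:two}, with $H_0$ equal to the same polynomial. Also $\E H(X_\alpha)\sim\alpha(\Sigma_{11}/8+\Sigma_{22}/16)$.

\paragraph{Infinite-order flatness.}
Let $H(x)=\exp\{-1/(x_1^2+x_2^4)\}$ and $\ell=\log(1/\alpha)$. With $A_\alpha=\diag(\ell^{-1/2},\ell^{-1/4})$ we have $H_\alpha(y)=\alpha^{1/(y_1^2+y_2^4)-1}$ for small $\alpha$. Thus $H_0=0$ on $\{y_1^2+y_2^4\le1\}$ and $H_0=\infty$ elsewhere. The limit of $(\ell^{1/2}X_{\alpha,1},\ell^{1/4}X_{\alpha,2})$ has density proportional to
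\[
 (1-y_2^4)^{(\Sigma_{11}/\Sigma_{22}-1)/2}\,\1_{\{y_1^2+y_2^4<1\}} .
\]
It is uniform exactly when $\Sigma_{11}=\Sigma_{22}$.

\paragraph{One-sided flatness.}
For $H(x)=x_+^2+x_-^4$, the limit of $\alpha^{-1/4}X_\alpha$ has density proportional to $e^{-2y^4/\Sigma}\1_{\{y<0\}}$.

\paragraph{Necessity of subsequences.}
The function $H(x)=x^4(2+\varepsilon\sin\log|x|)$ is convex for small $\varepsilon>0$. Take $\alpha=e^{-4\pi n}$ and $A_\alpha=\alpha^{1/4}$. Even and odd $n$ give the potentials $H_0^\pm(y)=y^4(2\pm\varepsilon\sin\log|y|)$, with limit densities proportional to $e^{-2H_0^\pm/\Sigma}$. No constant $c$ satisfies $H_0^+(c\,\cdot)=H_0^-$, so these laws are not affine images of each other. By convergence of types, no affine rescaling of $X_\alpha$ has a nondegenerate full limit.

\section{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:limits} proves Theorem~\ref{thm:main}(i), and Section~\ref{sec:unique} proves (ii) and (iii). We write $\bar x$ for the Euclidean projection of $x$ onto $B_r$. We fix even smooth probability densities $\rho_\delta$ supported in $B_\delta$. We repeatedly use that $(1-t)y+tz\in\Omega$ whenever $H_0(y)<\infty$, $z\in\Omega$, and $0<t\le1$.

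\subsection{Analysis of subsequential limits}\label{sec:limits}

The first two lemmas do not refer to a normalization. The exact constant in the first one produces the term $\frac12\tr\So$ in \eqref{eq:VI}.

\begin{lemma}\label{lem:energy}
As $\alpha\downarrow0$,
\[
 \E H(\bar X_\alpha)\le\E\ip{\bar X_\alpha}{h(\bar X_\alpha)}\le\tfrac\alpha2\tr\Sigma+o(\alpha),\qquad
 \PP(\norm{X_\alpha}>r)=O(\alpha).
\]
\end{lemma}

\begin{lemma}\label{lem:gen}
Let $f_\alpha\in C^3(\R^d)$ satisfy
\begin{equation}\label{eq:fcond}
 \norm{\nabla f_\alpha}_\infty=o(\alpha^{1-p}),\qquad
 \norm{\nabla^2f_\alpha}_\infty=O(1),\qquad
 \norm{\nabla^3f_\alpha}_\infty=o(1/\alpha).
\end{equation}
Then
$\alpha^{-1}\E\ip{\nabla f_\alpha(\bar X_\alpha)}{h(\bar X_\alpha)}-\frac12\E\tr\bigl(\Sigma\nabla^2f_\alpha(\bar X_\alpha)\bigr)\to0$.
\end{lemma}

The next two lemmas are deterministic. The second says that an admissible map is, after mollification, a limit of rescaled Euclidean gradients.

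\begin{lemma}\label{lem:scales}
There is $c>0$ such that $H_\alpha(y)\ge c\norm y-1$ and $s_1\ge c\sqrt\alpha$ for all $y$ and all small $\alpha$. Also $H_0(y)\ge c\norm y-1$ and $s_K=o(\alpha^{1-p})$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $V$ be admissible, and let $\cC\subset\Omega$ be a compact convex set whose interior contains the closure of the range of $V$. Fix $\delta>0$ and put $V^\delta=V*\rho_\delta$. There are maps $V_\alpha:\R^d\to\cC$ and functions $f_\alpha$ satisfying \eqref{eq:fcond} such that $\nabla f_\alpha(A_\alpha y)=A_\alpha V_\alpha(y)$ and, locally uniformly in $y$,
\[
 V_\alpha(y)\to V^\delta(y),\qquad
 \tr\bigl(\Sigma\nabla^2f_\alpha(A_\alpha y)\bigr)\to\tr\bigl(\So\nabla V^\delta(y)\bigr).
\]
\end{lemma}

Lemmas~\ref{lem:energy} and~\ref{lem:gen} are proved in Appendix~\ref{app:sgd}, and Lemmas~\ref{lem:scales} and~\ref{lem:test} in Appendix~\ref{app:geo}.

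\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\widehat Y_\alpha=A_\alpha^{-1}\bar X_\alpha$. By Lemma~\ref{lem:energy}, $\PP(\widehat Y_\alpha\ne Y_\alpha)\to0$ and $\E H_\alpha(\widehat Y_\alpha)=O(1)$. Lemma~\ref{lem:scales} gives tightness. Suppose that $\widehat Y_\alpha\Rightarrow\nu$ along a sequence. By Skorokhod's theorem we may assume that $\widehat Y_\alpha\to Y\sim\nu$ almost surely. Epi-convergence and Fatou's lemma give $\E H_0(Y)<\infty$.

Fix an admissible $V$, $t\in(0,1]$, and $\delta>0$, and apply Lemma~\ref{lem:test}. Set
\[
 \Lambda_\alpha(y):=t^{-1}\bigl[H_\alpha(y)-H_\alpha((1-t)y+tV_\alpha(y))\bigr].
\]
With $x=A_\alpha y$, convexity gives
\[
 -\max_{\cC}H_\alpha\le\Lambda_\alpha(y)\le\ip{y-V_\alpha(y)}{\nabla H_\alpha(y)}=\alpha^{-1}\ip{x-\nabla f_\alpha(x)}{h(x)} .
\]
The upper bound and Lemmas~\ref{lem:energy}, \ref{lem:gen}, and~\ref{lem:test} yield
\[
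 \limsup\E\Lambda_\alpha(\widehat Y_\alpha)\le\tfrac12\tr\Sigma-\tfrac12\E\tr\bigl(\So\nabla V^\delta(Y)\bigr).
\]
Almost surely, the point $(1-t)Y+tV^\delta(Y)$ lies in $\Omega$, where $H_\alpha\to H_0$ locally uniformly. Hence
\[
 \liminf\Lambda_\alpha(\widehat Y_\alpha)\ge t^{-1}\bigl[H_0(Y)-H_0((1-t)Y+tV^\delta(Y))\bigr].
\]
Since $\max_\cC H_\alpha=O(1)$, Fatou's lemma proves \eqref{eq:VI} for $V^\delta$. Now let $\delta\downarrow0$. The left integrand is bounded below by $-\max_\cC H_0$ after division by $t$, and $H_0$ is continuous on $\Omega$, so Fatou's lemma applies again. The right side converges because the matrices $\nabla_kV_k$ are bounded and continuous.
\end{proof}

\subsection{Analysis of uniqueness}\label{sec:unique}

For a compactly supported law $\mu$, put $\mu_\delta=\mu*\rho_\delta$. Its density $f$ is bounded and compactly supported, so $\Ent(\mu_\delta):=\int f\log f$ is finite. Let $\lambda\ge0$ be the least eigenvalue of $\So$. The following lemma, proved in Appendix~\ref{app:transport}, supplies the test maps.

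\begin{lemma}\label{lem:transport}
Let $\mu,\mu'$ be laws on compact convex sets $\cC,\cC'$, let $\delta>0$, and put $\mathcal E=\Ent(\mu_\delta)-\Ent(\mu'_\delta)$. There are triangular maps $V:\R^d\to\cC'+B_\delta$ and $V':\R^d\to\cC+B_\delta$, with $\nabla_kV_k\succeq0$ and $\nabla_kV'_k\succeq0$, and random vectors $Y\sim\mu$, $Y'\sim\mu'$, and $Z,Z'\in B_\delta$, such that
\begin{gather}
 V(Y)=\E[Y'+Z'\mid Y],\qquad V'(Y')=\E[Y+Z\mid Y'],\label{eq:T1}\\
 \E\tr\bigl[\So\bigl(\nabla V(Y)+\nabla V'(Y')\bigr)\bigr]\ge2\tr\Sigma+\lambda\mathcal E^2/d,\label{eq:T2}\\
 \E\tr\nabla V(Y)\ge\mathcal E.\label{eq:T3}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By part (i), it suffices to show that any two equilibria $\nu,\nu'$ coincide. Fix a ball $z+B_a\subset\Omega$, and let $b$ be the maximum of $H_0$ on it. For large $N\ge\max\{b,2\}$, put
\[
 \cC_N=\{H_0\le N\},\qquad\mu=\nu(\cdot\mid\cC_N),\qquad\mu'=\nu'(\cdot\mid\cC_N),\qquad\tau=1/N,\qquad\delta=a/N .
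\]
The set $\cC_N$ is compact and convex, and its measure under $\nu$ and under $\nu'$ tends to one. Apply Lemma~\ref{lem:transport} with $\cC=\cC'=\cC_N$.

The map $W=(1-\tau)V+\tau z$ takes values in $(1-\tau)\cC_N+\tau(z+B_a)$. This is a compact subset of $\Omega$ on which $H_0\le N$. Thus $W$ is admissible, and we use it in \eqref{eq:VI} with $t=1/2$. Outside $\cC_N$,
\[
 H_0(y)-H_0\bigl(\tfrac{y+W(y)}2\bigr)\ge\tfrac12\bigl(H_0(y)-N\bigr)\ge0 .
\]
Also $\tr(\So\nabla V)\ge0$ everywhere. We may therefore discard both contributions outside $\cC_N$, which gives
\begin{equation}\label{eq:U1}
 \E H_0(Y)-\E H_0\bigl(\tfrac{Y+W(Y)}2\bigr)\le\frac{\tr\Sigma}{4\nu(\cC_N)}-\frac{1-\tau}4\,\E\tr\bigl(\So\nabla V(Y)\bigr).
\end{equation}
By \eqref{eq:T1},
\[
 \frac{Y+W(Y)}2=\E\Bigl[(1-\tau)\frac{Y+Y'}2+\frac\tau2Y+\frac\tau2\Bigl(z+\frac{1-\tau}\tau Z'\Bigr)\Bigm|Y\Bigr].
\]
The last point lies in $z+B_a$. Since $H_0\ge0$ and $\E H_0(Y)=O(1)$, Jensen's inequality gives
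\[
 \E H_0\bigl(\tfrac{Y+W(Y)}2\bigr)\le\E H_0\bigl(\tfrac{Y+Y'}2\bigr)+O(\tau).
\]
Insert this into \eqref{eq:U1}, add the corresponding inequality for $\nu'$ and $V'$, and use \eqref{eq:T2}. With
$\kappa(y,y'):=H_0(y)+H_0(y')-2H_0(\frac{y+y'}2)\ge0$,
we obtain
\begin{equation}\label{eq:U2}
 \E\kappa(Y,Y')+\frac\lambda{8d}\bigl(\Ent(\mu_\delta)-\Ent(\mu'_\delta)\bigr)^2\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}

Suppose first that $H_0$ is finite and strictly convex. Then $\kappa$ is continuous and vanishes only on the diagonal. The laws of $(Y,Y')$ are tight, and any limit is a coupling of $\nu$ and $\nu'$ under which $\kappa=0$ almost surely. Hence $\nu=\nu'$.

Suppose next that $\lambda>0$. Inequality \eqref{eq:VI} is linear in the law, so $\nu''=(\nu+\nu')/2$ is also an equilibrium. Its conditional law on $\cC_N$ is $\mu''=w\mu+(1-w)\mu'$, where $w\to1/2$. Apply \eqref{eq:U2} to the pairs $(\nu,\nu'')$ and $(\nu',\nu'')$. It follows that
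\[
 w\KL(\mu_\delta\Vert\mu''_\delta)+(1-w)\KL(\mu'_\delta\Vert\mu''_\delta)
 =w\Ent(\mu_\delta)+(1-w)\Ent(\mu'_\delta)-\Ent(\mu''_\delta)\longrightarrow0 .
\]
By Pinsker's inequality, $\norm{\mu_\delta-\mu'_\delta}_{\rm TV}\to0$. Since $\mu_\delta\Rightarrow\nu$ and $\mu'_\delta\Rightarrow\nu'$, we again get $\nu=\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Keep $\mu=\nu_\infty(\cdot\mid\cC_N)$ and $\delta=a/N$, but let $\mu'$ be uniform on $\cC'=z+B_{a/2}$. The map $V$ of Lemma~\ref{lem:transport} takes values in $z+B_a$, so it is admissible. Inequality \eqref{eq:VI} with $t=1$ gives
\[
 \lambda\,\nu_\infty(\cC_N)\,\E\tr\nabla V(Y)\le\tr\Sigma+2b .
\]
The density of $\mu'_\delta$ is bounded uniformly in $N$, so \eqref{eq:T3} bounds $\Ent(\mu_\delta)$ from above. The first moments of $\mu_\delta$ are bounded by Lemma~\ref{lem:scales}. Hence $\KL(\mu_\delta\Vert\gamma)$ is bounded, where $\gamma(dy)\propto e^{-\norm y}dy$. Lower semicontinuity gives $\KL(\nu_\infty\Vert\gamma)<\infty$, so $\nu_\infty$ has a density.
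\end{proof}

\section{Conclusion}

The stationary error of SGD at a convex minimum has the size of the sublevel set $\{H\le\alpha\}$. Its limiting shape depends only on the rescaled objective and on the noise covariance within each scale. This resolves the nonseparable anisotropic problem of \cite{ZMM}. It also extends their scaling limit to infinitely flat minima and to driving chains that mix without contracting.

We have not proved a convergence rate, or geometric ergodicity at a fixed stepsize under our weaker assumptions. When $\So$ is singular and $H_0$ fails to be finite and strictly convex, we obtain only part (i) of Theorem~\ref{thm:main}. It remains to determine which equilibrium is selected in that case.

\appendix

\section{Estimates for the SGD recursion}\label{app:sgd}

\subsection{Preparatory estimates}

Let $(X,\xi)$ be any random pair with $\xi\sim\pi_\Xi$, and let $(X^+,\xi^+)$ be the next state. Write
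\begin{gather*}
 G=\mathsf G(X,\xi^+),\qquad\Delta=G-g_0(\xi^+),\qquad\bar\Delta=\mathsf G(\bar X,\xi^+)-g_0(\xi^+),\qquad R^+=R(\xi^+),\\
 D=g_0(\xi^+)+\chi_0(\xi^+)-\chi_0(\xi),\qquad\widetilde X=X-\alpha\chi_0(\xi),\qquad\widetilde X^+=X^+-\alpha\chi_0(\xi^+).
\end{gather*}
Then $\E[D\mid X,\xi]=0$ and $\widetilde X^+=\widetilde X-\alpha(\Delta+D)$. Condition (N1) gives
\begin{equation}\label{eq:ray}
 \norm\Delta^2\le L\ip X\Delta,\qquad0\le\max\{1,\norm X/r\}\,\ip{\bar X}{\bar\Delta}\le\ip X\Delta .
\end{equation}
For the last inequality, note that $\ip{X-\bar X}{\Delta-\bar\Delta}\ge0$ and that $X-\bar X$ is a positive multiple of $\bar X$ when $\norm X>r$.

Let $\alpha\le\alpha_0$. Expand $\norm{\widetilde X^+}^2$ and use
\[
 2\ip{D+\chi_0(\xi)}\Delta+\norm\Delta^2\le\sqrt\alpha\,\norm{D+\chi_0(\xi)}^2+2\alpha^{-1/2}L\ip X\Delta .
\]
With $\zeta:=\norm D^2+\sqrt\alpha\,\norm{D+\chi_0(\xi)}^2$, this gives
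\begin{equation}\label{eq:drift}
 \E\bigl[\norm{\widetilde X^+}^2\bigm|X,\xi\bigr]\le\norm{\widetilde X}^2+
 \E\bigl[\alpha^2\zeta-2\alpha(1-L\sqrt\alpha)\ip X\Delta\bigm|X,\xi\bigr].
\end{equation}
Here $\E\zeta=\tr\Sigma+O(\sqrt\alpha)$ and $L\sqrt\alpha\le1/2$.

Next let $v:\R^d\to\R^d$ be bounded and Lipschitz, and put
$\Psi_v(x,\xi)=\ip{v(x)}{\chi_{\bar x}(\xi)-\chi_0(\xi)}$.
Then $|\Psi_v|\le\norm v_\infty(rR)^p$. Since $\bar\Delta-h(\bar X)=g_{\bar X}(\xi^+)-g_0(\xi^+)$, the Poisson equation gives
\begin{equation}\label{eq:poisson}
 \E\ip{v(X)}{\bar\Delta-h(\bar X)}=\E\Psi_v(X,\xi)-\E\Psi_v(X,\xi^+).
\end{equation}
If $(X,\xi)\sim\pi_\alpha$, the first term on the right equals $\E\Psi_v(X^+,\xi^+)$. As $X^+-X=-\alpha G$, condition (N3) then yields
\begin{equation}\label{eq:avg}
 \bigl|\E\ip{v(X)}{\bar\Delta-h(\bar X)}\bigr|\le\alpha\Lip(v)\,\eta_\alpha+\alpha^p\,\E\bigl[\norm{v(X^+)}(R^+\norm G)^p\bigr],
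\end{equation}
where $\eta_\alpha:=\E[\norm G(R^+\norm{\bar X})^p]$. Finally, convexity gives $\ip x{h(x)}\ge H(x)$, and we put $c_r:=\min_{\norm x=r}H(x)>0$.

\subsection{Proof of Proposition~\ref{prop:exist}}

Fix $\alpha\le\alpha_0$, and start from $X_0=0$ and $\xi_0\sim\pi_\Xi$. All iterates are square integrable. Let $(X,\xi)$ have the law $\beta_n=n^{-1}\sum_{j<n}\operatorname{Law}(X_j,\xi_j)$. Summing \eqref{eq:drift} over time bounds $\E\ip X\Delta$ uniformly in $n$. By \eqref{eq:ray}, the same is true of $\E\norm G^2$.

For $N\ge\max\{1,r\}$, take $v(x)=\vartheta_N(x)\bar x$, where $\vartheta_N(x)=\min\{(\norm x/N-1)_+,1\}$. The function $\vartheta_N$ is $N^{-1}$-Lipschitz and vanishes on $B_N$. Outside $B_N$, the map $x\mapsto\bar x$ is $(r/N)$-Lipschitz. Therefore
\[
 |\Psi_v(X^+,\xi^+)-\Psi_v(X,\xi^+)|\le C(R^+)^p\norm G/N+C(R^+\norm G/N)^p .
\]
The right side has mean at most $CN^{-p}$. Telescoping gives $|\E\Psi_v(X,\xi)-\E\Psi_v(X^+,\xi^+)|\le C/n$. By \eqref{eq:ray}, $\ip{v(X)}{\bar\Delta}\le(r/N)\ip X\Delta$. Thus \eqref{eq:poisson} implies
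\[
 c_r\,\PP(\norm X\ge2N)\le\E\ip{v(X)}{h(\bar X)}\le C(N^{-p}+n^{-1}),
\]
with $C$ independent of $n$ and $N$. Hence $(\beta_n)$ is tight. Let $\beta$ be a subsequential limit.

Along that subsequence, $\beta_n(\psi)\to\beta(\psi)$ for every bounded Borel $\psi$ that is continuous in $x$. Indeed, apply Lusin's theorem to $\xi\mapsto\psi(\cdot,\xi)\in C(\R^d)$. It shows that $\psi$ is jointly continuous on $\R^d\times\Xi'$, for a compact set $\Xi'$ of $\pi_\Xi$-measure arbitrarily close to one. The claim follows from Tietze's theorem, because all second marginals equal $\pi_\Xi$. If $P$ is the kernel of $(X_n,\xi_n)$ and $\varphi$ is bounded and continuous, then $P\varphi$ is such a function $\psi$. Since $\beta_n(P\varphi-\varphi)\to0$, the law $\beta$ is invariant.\qed

\subsection{Proof of Lemma~\ref{lem:energy}}

From now on $(X,\xi)\sim\pi_\alpha$. Denote the last term of \eqref{eq:drift} by $U$; its positive part is integrable. Stationarity and concavity of $s\mapsto s\wedge N$ give
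\[
 0\le\E\bigl[(\norm{\widetilde X}^2+U)\wedge N-\norm{\widetilde X}^2\wedge N\bigr].
\]
The integrand is at most $U_+$ and tends to $U$ as $N\to\infty$. By Fatou's lemma, $\E U\ge0$. Together with \eqref{eq:ray}, this shows that
\begin{equation}\label{eq:basic}
 \E\ip{\bar X}{\bar\Delta}\le\E\ip X\Delta\le\tfrac\alpha2\tr\Sigma+o(\alpha),\qquad\E\norm\Delta^2=O(\alpha),\qquad\E\norm G^2=O(1).
\end{equation}

Put $J=\E\ip{\bar X}{h(\bar X)}\ge\E H(\bar X)$, and apply \eqref{eq:avg} with $v(x)=\bar x$. This first gives $J=O(\alpha^p)$, so $X$ and $X^+$ tend to zero in probability. The variable $R^+$ has a fixed square-integrable law, so Cauchy--Schwarz gives $\eta_\alpha\to0$.

By (N3), we can write $\norm x=\omega(x)H(x)^{1-p}$ on $B_r$, where $\omega$ is bounded and $\omega(x)\to\omega(0)=0$ as $x\to0$. H\"older's inequality bounds the last expectation in \eqref{eq:avg} by
\[
 J^{1-p}\Bigl(\E\bigl[\omega(\overline{X^+})^{1/p}R^+\norm G\bigr]\Bigr)^p=o(1)\,J^{1-p}.
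\]
Since $\alpha^pJ^{1-p}\le\alpha+J$, we get $|J-\E\ip{\bar X}{\bar\Delta}|\le o(1)(\alpha+J)$. By \eqref{eq:basic}, it follows that $J=O(\alpha)$ and
\begin{equation}\label{eq:J}
 J=\E\ip{\bar X}{\bar\Delta}+o(\alpha)\le\tfrac\alpha2\tr\Sigma+o(\alpha).
\end{equation}
Finally, $c_r\PP(\norm X>r)\le J$.\qed

\subsection{Proof of Lemma~\ref{lem:gen}}

Write $f=f_\alpha$ and $W=\Delta+D$. The variables $f(\widetilde X^+)$ and $f(\widetilde X)$ have the same law, and their difference is integrable. Truncating $f$ at $\pm N$ and using dominated convergence shows that this difference has mean zero. Taylor's formula and $\E[D\mid X,\xi]=0$ then give
\begin{equation}\label{eq:taylor}
 \alpha^{-1}\E\ip{\nabla f(\widetilde X)}\Delta=\int_0^1(1-t)\,\E\ip W{\nabla^2f(\widetilde X-t\alpha W)W}\,dt .
\end{equation}

We make four replacements on the left side. Replacing $\widetilde X$ by $X$ costs at most $C\,\E[\norm{\chi_0(\xi)}\norm\Delta]=O(\sqrt\alpha)$. Next, by \eqref{eq:basic} and Lemma~\ref{lem:energy},
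\[
 \E\norm{\Delta-\bar\Delta}\le\E\bigl[(\norm\Delta+Lr)\1_{\{\norm X>r\}}\bigr]=O(\alpha),
\]
so replacing $\Delta$ by $\bar\Delta$ costs $O(\norm{\nabla f}_\infty)=o(1)$. By \eqref{eq:avg} with $v=\nabla f$, replacing $\bar\Delta$ by $h(\bar X)$ costs $O(\eta_\alpha+\alpha^{p-1}\norm{\nabla f}_\infty)=o(1)$. Replacing $\nabla f(X)$ by $\nabla f(\bar X)$ costs $O(\norm{\nabla f}_\infty)$, again by Lemma~\ref{lem:energy}. The left side is therefore $\alpha^{-1}\E\ip{\nabla f(\bar X)}{h(\bar X)}+o(1)$.

On the right side, $\Delta\to0$ in $L^2$ and $D$ has a fixed square-integrable law. By \eqref{eq:fcond}, the difference $\nabla^2f(\widetilde X-t\alpha W)-\nabla^2f(X)$ is bounded and tends to zero in probability. Hence the right side equals
\[
 \tfrac12\E\tr\bigl(\Gamma(\xi)\nabla^2f(X)\bigr)+o(1),\qquad\Gamma(\xi):=\E[DD^\top\mid\xi].
\]
Let $(X_j,\xi_j)$ be the stationary chain. For fixed $j$ we have $\E\norm{X_j-X_0}=O(\alpha)$, so $\nabla^2f(X_j)-\nabla^2f(X_0)\to0$ boundedly in probability. By stationarity, for each fixed $n$,
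\[
 \E\tr\bigl(\Gamma(\xi)\nabla^2f(X)\bigr)=\E\tr\Bigl(\frac1n\sum_{j<n}\Gamma(\xi_j)\,\nabla^2f(X_0)\Bigr)+o(1).
\]
The law of the average does not depend on $\alpha$, and the average tends to $\Sigma$ in $L^1$ by the ergodic theorem. Let $\alpha\downarrow0$ and then $n\to\infty$. Since $\PP(X\ne\bar X)\to0$, the right side of \eqref{eq:taylor} is $\frac12\E\tr(\Sigma\nabla^2f(\bar X))+o(1)$.\qed

\section{Geometric estimates}\label{app:geo}

\subsection{Proof of Proposition~\ref{prop:norm}}

The set $\{H\le\alpha\}$ is a convex body that shrinks to $\{0\}$. By John's theorem \cite{John}, its largest inscribed ellipsoid $c_\alpha+E_\alpha$, with $E_\alpha$ centered at $0$, satisfies $\{H\le\alpha\}\subset c_\alpha+dE_\alpha$. Since the body contains $0$, it lies in $2dE_\alpha$. Write $E_\alpha=O_\alpha\diag(\sigma_1,\dots,\sigma_d)B_1$ with $\sigma_1\le\dots\le\sigma_d$.

Pass to a subsequence along which $O_\alpha$ and all ratios $\sigma_i/\sigma_{i+1}$ converge. Start a new block wherever the ratio tends to zero, and let $s_k$ be the least $\sigma_i$ in block $k$. Then
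\[
 z_\alpha+B_1\subset\{H_\alpha\le1\}\subset B_{r_0}
\]
for some points $z_\alpha$ and some constant $r_0$. By convexity, $H_\alpha(y)\ge\norm y/r_0$ outside $B_{r_0}$. Along a further subsequence, $z_\alpha\to z$ and $H_\alpha$ epi-converges \cite[Theorem~7.6]{RW}. The limit $H_0$ is at most $1$ on $z+B_1$ and at least $\norm y/r_0$ outside $B_{r_0}$. This is a normalization.

In the definable case, $O_\alpha$ and the $\sigma_i$ can be chosen as definable functions of small $\alpha$, by definable choice. By the monotonicity theorem, every definable real function of $\alpha$ has a limit in $[-\infty,\infty]$ as $\alpha\downarrow0$; see \cite{vdD} for both facts. Thus $O_\alpha$, the ratios, and each value $H_\alpha(y)$ have full limits. A subsequential epi-limit $H_0$ as above agrees with the pointwise limit on the dense set $\R^d\setminus\partial\Omega$. Hence the whole family epi-converges to $H_0$.\qed

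\subsection{Proof of Lemma~\ref{lem:scales}}

Choose $r_0$ with $H_0\ge2$ on the sphere of radius $r_0$. By epi-convergence and compactness, $H_\alpha\ge1$ on this sphere for small $\alpha$. Convexity then gives the lower bound $\norm y/r_0-1$ for both $H_\alpha$ and $H_0$. At a point of the sphere lying in the first block, $H(x)\le L\norm x^2/2$ gives $\alpha\le Lr_0^2s_1^2/2$. Finally, choose $z\in\Omega$ with $z_K\ne0$. Then $H(A_\alpha z)=O(\alpha)$, so $A_\alpha z\to0$. By (N3), $s_K\norm{z_K}\le\norm{A_\alpha z}=o(\alpha^{1-p})$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

Since $\nabla_kV_k$ is symmetric, $V_k=\nabla_k\varphi_k$ for
\begin{equation}\label{eq:potential}
 \varphi_k(y_{\ge k}):=\int_0^1\ip{V_k(uy_k,y_{>k})}{y_k}\,du .
\end{equation}
Put $\phi_\alpha=\sum_ks_k^2\varphi_k$. The $l$th block of $S_\alpha^{-2}\nabla\phi_\alpha$ is $V_l+\sum_{k<l}(s_k/s_l)^2\nabla_l\varphi_k$, which tends to $V_l$ locally uniformly. We can therefore choose $N_\alpha\to\infty$ such that $\nabla\phi_\alpha\in S_\alpha^2\cC$ on $B_{N_\alpha}$ for small $\alpha$.

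We extend $\phi_\alpha$ from this ball while keeping the constraint. Let $\sigma_\alpha$ be the support function of $S_\alpha^2\cC$, and set
\[
 \widehat\phi_\alpha(y)=\min_{y'\in B_{N_\alpha}}\{\phi_\alpha(y')+\sigma_\alpha(y-y')\}.
\]
On the ball, $\phi_\alpha(y)-\phi_\alpha(y')\le\sigma_\alpha(y-y')$, so $\widehat\phi_\alpha=\phi_\alpha$ there. By subadditivity of $\sigma_\alpha$, the function $\widehat\phi_\alpha$ satisfies the same inequality on all of $\R^d$. It is thus Lipschitz, with gradient in $S_\alpha^2\cC$ almost everywhere. Define
\[
 V_\alpha=(S_\alpha^{-2}\nabla\widehat\phi_\alpha)*\rho_\delta,\qquad f_\alpha(x)=(\widehat\phi_\alpha*\rho_\delta)(A_\alpha^{-1}x).
\]
The map $V_\alpha$ takes values in $\cC$, and its derivatives of each order are bounded uniformly in $\alpha$ and $y$. It converges to $V^\delta$ locally uniformly, together with its derivatives. Moreover,
\[
 \nabla f_\alpha(A_\alpha y)=A_\alpha V_\alpha(y),\qquad
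 O_\alpha^\top\nabla^2f_\alpha(A_\alpha y)\,O_\alpha=S_\alpha\nabla V_\alpha(y)S_\alpha^{-1}=:M_\alpha(y).
\]
The $(k,l)$ block of $M_\alpha$ is $(s_k/s_l)\nabla_l(V_\alpha)_k$. For $k<l$ it tends to zero uniformly, as do its derivatives. Since $M_\alpha$ is symmetric, the same holds for $k>l$. This proves the convergence of the trace and shows that $M_\alpha$ and $\nabla M_\alpha$ are uniformly bounded. The first three derivatives of $f_\alpha$ are therefore $O(s_K)$, $O(1)$, and $O(1/s_1)$. Lemma~\ref{lem:scales} gives \eqref{eq:fcond}.\qed

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

We use the following facts, due to Brenier \cite{Brenier} and McCann \cite[Theorem~4.4 and Appendix]{McCann}. Let $f,f'$ be probability densities supported in compact convex sets $\mathcal K,\mathcal K'$. There are convex functions $\Phi,\Phi':\R^d\to\R$ whose gradients push $f$ to $f'$ and $f'$ to $f$, with $\nabla\Phi'\circ\nabla\Phi=\mathrm{id}$ $f$-almost everywhere. They can be chosen so that
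\[
 \Phi(x)=\max_{x'\in\mathcal K'}\{\ip x{x'}-\Phi'(x')\},\qquad\Phi'(x')=\max_{x\in\mathcal K}\{\ip x{x'}-\Phi(x)\}.
\]
In particular, $\nabla\Phi\in\mathcal K'$ and $\nabla\Phi'\in\mathcal K$ almost everywhere on $\R^d$. For $f$-a.e.\ $x$, the Alexandrov Hessian $M$ of $\Phi$ at $x$ is positive definite, that of $\Phi'$ at $\nabla\Phi(x)$ is $M^{-1}$, and $f(x)=f'(\nabla\Phi(x))\det M$. We also use that the distributional Hessian of a convex function dominates its Alexandrov Hessian, as a matrix-valued measure.

For $j\ge1$, let $S=\diag(jI_{d_1},j^2I_{d_2},\dots,j^KI_{d_K})$. Apply these facts to the images of $\mu_\delta$ and $\mu'_\delta$ under $S$, with $\mathcal K=S(\cC+B_\delta)$ and $\mathcal K'=S(\cC'+B_\delta)$. Set
\[
 \cT(y)=S^{-1}\nabla\Phi(Sy),\quad\cT'(y)=S^{-1}\nabla\Phi'(Sy),\quad V^j=\cT*\rho_\delta,\quad V'^j=\cT'*\rho_\delta .
\]
The maps $V^j$ and $V'^j$ take values in $\cC'+B_\delta$ and $\cC+B_\delta$. Since $\cT$ pushes $\mu_\delta$ to $\mu'_\delta$, we can couple $(Y,Z)\sim\mu\otimes\rho_\delta$ and $(Y',Z')\sim\mu'\otimes\rho_\delta$ so that $Y'+Z'=\cT(Y+Z)$. Then $Y+Z=\cT'(Y'+Z')$, and \eqref{eq:T1} holds for $V^j$ and $V'^j$.

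Let $M$ be the Alexandrov Hessian of $\Phi$ at $S(Y+Z)$. Conjugation by $S$ does not change diagonal blocks. Hence the diagonal blocks of $\nabla V^j$ and $\nabla V'^j$ are symmetric and positive semidefinite. For every block-diagonal $B\succeq0$, the domination of Hessians gives
\[
 \E\tr\bigl(B\nabla V^j(Y)\bigr)\ge\E\tr(BM),\qquad\E\tr\bigl(B\nabla V'^j(Y')\bigr)\ge\E\tr(BM^{-1}).
\]
The Jacobian equation gives $\mathcal E=\E\log\det M$. Taking $B=I_d$ and using $\tr M\ge\log\det M$ proves \eqref{eq:T3}. If the eigenvalues of $M$ are $e^{u_1},\dots,e^{u_d}$, then
\[
 \tr\bigl[\So(M+M^{-1}-2I_d)\bigr]\ge\lambda\sum_i(2\cosh u_i-2)\ge\lambda\sum_iu_i^2\ge\frac\lambda d(\log\det M)^2 .
\]
Taking $B=\So$ and using Jensen's inequality proves \eqref{eq:T2}.

It remains to make the maps triangular by letting $j\to\infty$. The maps $\cT,\cT'$ are bounded uniformly in $j$, so every derivative of $V^j$ and $V'^j$ is bounded uniformly in $j$ and $y$. Along a subsequence, $V^j\to V$ and $V'^j\to V'$ locally uniformly with all derivatives, and the laws of $(Y,Z,Y',Z')$ converge. The ranges, the properties of the diagonal blocks, \eqref{eq:T2}, and \eqref{eq:T3} pass to the limit. So does \eqref{eq:T1}, as one sees by testing against continuous functions of $Y$ and of $Y'$. Finally, $S\nabla V^jS^{-1}$ is symmetric, so for $l<k$,
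\[
 \nabla_lV_k^j=j^{2(l-k)}(\nabla_kV_l^j)^\top\longrightarrow0 .
\]
Thus $V_k$ depends only on $y_{\ge k}$. The same argument applies to $V'$.\qed

\section{Identification of the limit}

\subsection{Proof of Proposition~\ref{prop:form}}

By convexity, the quotient $t^{-1}[H_0(y)-H_0((1-t)y+tV(y))]$ increases as $t\downarrow0$, and it is at least $H_0(y)-H_0(V(y))$.

(a) By monotone convergence, \eqref{eq:VI} for all $t$ is equivalent to
\begin{equation}\label{eq:VIsmooth}
 \int\ip{y-V(y)}{\nabla H_0(y)}\,\nu(dy)\le\tfrac12\int\tr\bigl[\So(I_d-\nabla V)\bigr]\,d\nu .
\end{equation}
Taking $V=0$ shows that $\ip y{\nabla H_0}\in L^1(\nu)$. Convexity gives $\norm{\nabla H_0(y)}\le\ip y{\nabla H_0(y)}+\max_{B_1}H_0$, so $\nabla H_0\in L^1(\nu)$. Now take $V_k=c\nabla_k\varphi$ and let the other blocks be zero. Sending $c\to\pm\infty$ gives \eqref{eq:hier}.

For the converse, let $\vartheta$ be a smooth compactly supported function equal to one near the origin. Apply \eqref{eq:hier} to $\vartheta(y_{\ge k}/n)\varphi(y_{\ge k})$, where $\varphi$ is either $\norm{y_k}^2/2$ or the function \eqref{eq:potential} of an admissible $V$. The first derivatives in $y_k$ are bounded by $C(1+\norm{y_k})$ and the second by $C$, uniformly in $n$. By dominated convergence, \eqref{eq:hier} holds for $\varphi$ itself. The first choice gives \eqref{eq:equi}. Subtracting the two identities and summing over $k$ gives \eqref{eq:VIsmooth} with equality. Finally, $H_0\le\ip y{\nabla H_0}$ is integrable.

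(b) By Lemma~\ref{lem:scales} and induction, $F_k\ge c_k\norm{y_{>k}}-C_k$ for some $c_k,C_k>0$, and $F_k$ is finite exactly on the projection of $\Omega$. Hence each $q_k$ is a conditional probability density in $y_k$, and $\nu(dy)=\prod_kq_k\,dy$ is a law on $\Omega$. On $\Omega$ we have $H_0=F_K-\sum_kT_k\log q_k$, where $F_K$ is a constant.

Let $V$ be admissible and put $U=(1-t)\,\mathrm{id}+tV$, which maps $\Omega$ into itself. For small $t$ we have $\norm{\nabla_kU_k-I}\le1/2$, so $y_k\mapsto U_k(y_{\ge k})$ is injective. Set
\[
 \ell_k(y)=\frac{q_k(U(y))\det\nabla_kU_k(y)}{q_k(y)},\qquad y\in\Omega .
\]
This function depends only on $y_{\ge k}$. Changing variables in $y_k$, with $y_{>k}$ fixed, gives $\int\ell_k\,d\nu\le1$. Since $\log\ell_k\le\ell_k-1$,
\[
 H_0(y)-H_0(U(y))\le\sum_kT_k\bigl(\ell_k(y)-1-\log\det\nabla_kU_k(y)\bigr).
\]
Integrating, we find
\[
 \frac1t\int\bigl[H_0-H_0\circ U\bigr]\,d\nu\le\sum_kT_k\int\tr(I_{d_k}-\nabla_kV_k)\,d\nu+O(t).
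\]
The monotonicity in $t$ now gives $\int H_0\,d\nu<\infty$ and \eqref{eq:VI} for every $t\in(0,1]$. By Theorem~\ref{thm:main}(ii), $\nu=\nu_\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:finite}}

\emph{Convergence.}
Put $S_\alpha=\diag(\alpha^{1/m_k}I_{d_k})_{k\le K}$. The function $H_0$ is strictly convex and minimized at $0$, so it tends to infinity at infinity. Hence $S_\alpha$ is a normalization and Theorem~\ref{thm:main}(ii) applies. By \eqref{eq:quasi}, $H_0(S_ty)=tH_0(y)$ for all $t>0$. This homogeneity and the compactness of $\{H_0=1\}$ give
\[
 (1+\norm{y_k})\norm{\nabla_kH_0}\le C(1+H_0),\qquad H_0=\sum_km_k^{-1}\ip{y_k}{\nabla_kH_0}.
\]
Proposition~\ref{prop:form}(a) now gives the characterization of $\nu_\infty$. By \eqref{eq:equi}, the right side of \eqref{eq:risk} equals $\int H_0\,d\nu_\infty$.

\emph{Excess risk.}
We use the notation of Appendix~\ref{app:sgd}. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients. Therefore
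\[
 \Theta_\alpha:=\alpha^{-1}\ip{\bar X}{h(\bar X)}\Rightarrow\ip Y{\nabla H_0(Y)},\qquad Y\sim\nu_\infty .
\]
The limit has mean $\frac12\tr\Sigma$ by \eqref{eq:equi}. Since $\Theta_\alpha\ge0$, Lemma~\ref{lem:energy} and Fatou's lemma show that $\E\Theta_\alpha\to\frac12\tr\Sigma$. Thus $\Theta_\alpha$ is uniformly integrable along every sequence $\alpha\downarrow0$. It dominates $\alpha^{-1}H(X)\1_{\{\norm X\le r\}}$, which converges in law to $H_0(Y)$. This proves \eqref{eq:risk}.

Uniform integrability also gives $\PP(\norm X>r)=o(\alpha)$, because $\Theta_\alpha\ge c_r/\alpha$ on that event. By \eqref{eq:basic} and \eqref{eq:J},
\[
 \E\bigl[\ip X\Delta\1_{\{\norm X>r\}}\bigr]\le\E\ip X\Delta-\E\ip{\bar X}{\bar\Delta}+Lr^2\,\PP(\norm X>r)=o(\alpha).
\]
Under the last hypothesis of the corollary, $\E[\ip X\Delta\mid X,\xi]\ge(1-\theta)H(X)$. The indicator can then be omitted.

\emph{Analytic objectives.}
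Here \eqref{eq:quasi} is the normal form of Schulz \cite{Schulz}; we include a proof for completeness. For $v\ne0$, the function $t\mapsto H(tv)$ vanishes at $0$ to a finite order, which is at least $2$. The sets $E_m=\{v:H(tv)=O(|t|^m)\text{ as }t\to0\}$ are subspaces, since $2H(t(v+w))\le H(2tv)+H(2tw)$. So only finitely many orders $m_1<\dots<m_K$ occur. Let block $k$ be the orthogonal complement of $E_{m_{k+1}}$ in $E_{m_k}$, with $E_{m_{K+1}}=\{0\}$. Its nonzero vectors have order exactly $m_k$.

By convexity, $H(S_\alpha y)\le K^{-1}\sum_kH(K\alpha^{1/m_k}y_k)=O(\alpha)$ for each $y$. Taylor's formula to order $m_K$ gives $H(S_\alpha y)=\sum_w\alpha^wP_w(y)+o(\alpha)$, a finite sum with polynomials $P_w$. Hence $P_w=0$ for $w<1$, and the limit in \eqref{eq:quasi} is the nonnegative convex polynomial $H_0=P_1$.

Suppose that $H_0(y)=0$ for some $y\ne0$, and let $k$ be the largest index with $y_k\ne0$. By homogeneity and convexity, $H_0$ vanishes on the segment from $0$ to $S_ty$. Being a polynomial, it vanishes on the whole line. Thus $H_0(t^{-1/m_k}S_ty)=0$, and letting $t\downarrow0$ gives $H_0(y_k)=0$. This contradicts the order of $y_k$. So $H_0>0$ away from $0$, and $H_0$ tends to infinity at infinity. If $H_0$ were affine on a segment, it would be affine on a whole line, which is impossible. Hence $H_0$ is strictly convex.\qed

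\end{document}
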